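# Linear-Time Follow-the-Perturbed-Leader Is Near-Optimal in Both Worlds on Every Unknown Feedback Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider graph bandits with $K$ arms in which the feedback graph is redrawn in each round from an unknown law, and the learner sees only the out-neighborhood of the arm it plays. Fixed graphs are a special case. We give a single Follow-the-Perturbed-Leader (FTPL) policy that takes $O(K)$ worst-case time per round and adapts to every such law. If $R_T^*$ is the minimax regret of a learner that knows the law, the policy has adversarial regret $\tilde O(R_T^*+K(R_T^*)^3/T^2)$ at every horizon $T$. The second term cannot be improved in general. The same policy satisfies an analogous gap-dependent bound in the stochastic regime, again with matching lower bounds. It uses no importance weights, no resampling and no linear program. Instead, it keeps a loss interval for each arm that widens while the arm is unobserved, and the widths drive both exploration and the learning rate.

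## 1 Introduction

In graph bandits, a learner repeatedly plays an arm and observes the losses of its out-neighbors in a directed graph (Mannor and Shamir, 2011). An arm is *strongly observable* if it has a self-loop or is observed by all other arms. Any other arm with an in-neighbor is *weakly observable*. For a fixed, known, observable graph and a long horizon, the minimax regret is $\tilde\Theta(\sqrt{\alpha(G)T})$ when all arms are strongly observable, and $\tilde\Theta(\delta_*^{1/3}T^{2/3})$ otherwise (Alon et al., 2015; Chen et al., 2021). Here $\alpha(G)$ is the independence number and $\delta_*$ is the fractional weak domination number. Kocák and Carpentier (2023) determined the regret at every horizon for known graphs with all self-loops.

Best-of-both-worlds (BOBW) policies keep such rates and also have polylogarithmic regret on stochastic losses. For weakly observable graphs, they have been obtained by regime detection (Kong et al., 2022), by Follow-the-Regularized-Leader (FTRL; Ito et al., 2022; Tsuchiya and Ito, 2024), and by reduction (Dann et al., 2023). Our starting point is Lee and Yoo (2026), who obtained a BOBW guarantee with FTPL in nearly linear expected time.

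These policies need to know the graph, both to weight their observations and to choose an exploration distribution. Weighting is especially difficult for FTPL, whose probabilities are implicit. Lee and Yoo handle it by resampling and by forgoing most of the value of side observations.

Much less is known when observations succeed at random with unknown probabilities. Esposito et al. (2022) discard edges of probability below a threshold $\varepsilon$ and treat the others as having probability $\varepsilon$. Their adversarial bound is tight for certain laws, but polynomially loose for others. Their refined bound requires seeing the entire graph after each round. To our knowledge, neither a BOBW guarantee nor the minimax regret of a general law was known. Some assumption on hidden graphs is necessary, since adversarially chosen ones can force linear regret (Cohen et al., 2016).

**Table 1.** Leading regret terms. Here $\delta_*'\ge\delta_*$ is the fractional domination number, $\alpha_\varepsilon,\delta_\varepsilon$ refer to the thresholded graph, and $\mathcal R_T,\Gamma$ are given in Definition 2. Rows marked † omit logarithms.

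| Reference | Graph | Stochastic | Adversarial |
|---|---|---|---|
| Tsuchiya and Ito (2024) | known, fixed, weakly observable | $\delta_*'\log K\log T/\Delta_{\min}^2$ | $(\delta_*'\log K)^{1/3}T^{2/3}$ |
| Lee and Yoo (2026) | known, fixed, weakly observable | $\delta_*\log^2K\log T/\Delta_{\min}^2$ | $(\delta_*\log^3K)^{1/3}T^{2/3}$ |
| Esposito et al. (2022)† | unknown, random | none | $\min_\varepsilon\min\{\sqrt{\alpha_\varepsilon T/\varepsilon},(\delta_\varepsilon/\varepsilon)^{1/3}T^{2/3}\}$ |
| Algorithm 1 | unknown, fixed, weakly observable | $\delta_*\log^2K\log T/\Delta_{\min}^2$ | $(\delta_*\log^2K)^{1/3}T^{2/3}$ |
| Algorithm 1† | any unknown law | $(1+K\Delta_{\min}^2)\Gamma(\Delta_{\min})$ | $\mathcal R_T+K\mathcal R_T^3/T^2$ |
| Lower bound (Theorem 9) | any known law | $\min\{\Delta_{\min}T,\Gamma(\Delta_{\min})\}$ | $\mathcal R_T$ |

**Contributions.**

1. We determine the minimax regret of every known graph law at every horizon, up to logarithmic factors. We do the same for stochastic losses with a given minimum gap, once the horizon is long enough to detect that gap.
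2. We give one linear-time policy that attains both rates without knowing the law, up to an additive term that we show to be necessary. On fixed weakly observable graphs, it matches or improves the leading terms of Lee and Yoo (2026).
3. We show that, for a slowly changing policy, the last observed loss of an arm and its age form a valid interval for adversarial losses. A multiplicative update driven by the interval widths then learns where and how much to explore.

## 2 Preliminaries

Let $V=[K]$ and $K,T\ge2$. In round $t$, the environment picks $\ell_t\in[0,1]^K$, possibly depending on the past, and the learner picks $i_t\in V$. An edge set $G_t\subseteq V\times V$ is then drawn from a fixed law, independently of everything so far. The learner incurs $\ell_{t,i_t}$ and sees only the pairs $(i,\ell_{t,i})$ with $(i_t,i)\in G_t$.

Edges within a round may be dependent. Let $Q\neq0$ be the matrix with entries $q_{ji}=\Pr((j,i)\in G_t)$, and let $q_{\min}$ be its smallest positive entry. The learner knows only $K$ and $T$. Its regret is
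$$\mathrm{Reg}_T=\max_{u\in V}\mathbb E\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,u}).$$
In the *adversarial regime with self-bounding constraints* $(\Delta,C,T)$ (Zimmert and Seldin, 2021),
$$\mathrm{Reg}_T\ge\mathbb E\sum_{t=1}^T\Delta_{i_t}-C, \tag{1}$$
where $\Delta\in[0,1]^K$ vanishes at exactly one arm $i^*$. We write $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. Stochastic losses with a unique optimal arm satisfy (1) with $C=0$.

Throughout, $\lesssim$ hides absolute constants and $\Lambda=\log(2K^2T^2)$. The operators $\mathbb E_t$ and $\Pr_t$ condition on the first $t-1$ rounds and on $\ell_t$.

### 2.1 Observability of random graphs

For $W\subseteq V$, let
$$\delta_*(W)=\min\Big\{\sum_jx_j:\ x\ge0,\ (Q^\top x)_i\ge1\text{ for all }i\in W\Big\}.$$
For a fixed graph and the set of loopless arms, this is $\delta_*$.

**Definition 1.** For $\alpha\ge1$ and $\delta\ge0$, the matrix $Q$ is *$(\alpha,\delta)$-observable* if every probability vector $w$ on $V$ admits a set $W$ with
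$$\delta_*(W)\le\delta\qquad\text{and}\qquad\sum_{i\notin W}\frac{w_i(1-w_i)}{(Q^\top w)_i+1/T}\le\alpha. \tag{2}$$

For a fixed observable graph, take $W$ to be the set of weakly observable arms. Loopless arms outside $W$ contribute at most $1$ to (2) in total, and so do arms with $w_i<1/(KT)$. The remaining arms have self-loops and contribute at most $K$. They also contribute $O(\alpha(G)\Lambda)$, by Lemma 5 of Alon et al. (2015): in a digraph with self-loops, weights $w_i\ge\epsilon$ of total at most $1$, with $\epsilon<1/2$, satisfy
$$\sum_i\frac{w_i}{\sum_{j\to i}w_j}\le4\alpha(G)\log(4K/\epsilon).$$
Hence such a graph is $(O(\min\{K,\alpha(G)\Lambda\}),\delta_*)$-observable. If all arms are strongly observable, one can take $\delta=0$.

The next quantities measure how hard it is to find one good arm hidden in a set $S$ when a reference arm $o$ is also cheap to play.

**Definition 2.** A *pair* $(S,o)$ consists of a nonempty set $S\subset V$ and an arm $o\notin S$. With $q(j,S)=|S|^{-1}\sum_{i\in S}q_{ji}$, let
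$$\alpha(S,o)=\frac1{\max_{j\in S\cup\{o\}}q(j,S)},\qquad\delta(S)=\frac1{\max_{j\in V}q(j,S)}.$$
Both lie in $[1,\infty]$. For a horizon $T$ and a scalar gap $\Delta\in(0,1]$, define
$$\mathcal R_T=\max_{(S,o)}\min\Big\{T,\sqrt{\alpha(S,o)T},\ \delta(S)^{1/3}T^{2/3}\Big\},\qquad\Gamma(\Delta)=\max_{(S,o)}\min\Big\{\frac{\alpha(S,o)}\Delta,\frac{\delta(S)}{\Delta^2}\Big\}.$$

### 2.2 Loss estimation without probabilities

Geometric resampling estimates an inverse probability by rerunning the policy (Neu and Bartók, 2016). It cannot simulate an unknown graph.

The closest precursor of our estimator is due to Neu and Valko (2014), who reuse the last observed loss of an unavailable component. Their argument needs an observation probability that the learner does not influence, and for bandit feedback they return to resampling. We allow that influence and compensate by discounting, which plays the role of implicit exploration (Kocák et al., 2014).

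Slow policy change is also used against unknown probabilities by Schneider and Zimmert (2023). Related difficulties arise in adversarial Markov decision processes (Kulkarni et al., 2026; Levy et al., 2026). Zimmert and Marinov (2024) avoid importance weights in ordinary bandits, but maintain explicit probabilities. Our pessimistic treatment of a dominant arm follows an idea of Luo et al. (2023).

### 2.3 Perturbations and surrogate probabilities

Let $a=\log(4K)\ge2$, and let $r_1,\dots,r_K$ be independent Pareto variables with $\Pr(r_i>x)=x^{-a}$ for $x\ge1$. Given cumulative estimates $\hat L_t$ and a scale $\beta_t$, an *FTPL draw* is $\arg\min_i\{\hat L_{t,i}-\beta_tr_i\}$, with fresh perturbations. Denote its law by $w_t$, and put
$$\tilde w_{t,i}=w_{t,i}(1-w_{t,i}),\qquad s_t=1-\max_iw_{t,i}.$$
Then $s_t\le\sum_i\tilde w_{t,i}\le2s_t$.

The policy never computes these quantities. It uses a *leader* $j_t\in\arg\min_i\hat L_{t,i}$ and a surrogate of the kind used by Lee et al. (2026) and Lee and Yoo (2026):
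$$\lambda_{t,i}=\frac{\hat L_{t,i}-\hat L_{t,j_t}}{\beta_t},\qquad\bar s_t=\min\Big\{\frac12,\sum_{i\ne j_t}(1+\lambda_{t,i})^{-a}\Big\}. \tag{3}$$
We call the leader *clear* if $\bar s_t<1/2$.

## 3 Proposed Policy

The policy keeps an interval $[v_{t,i},v_{t,i}+b_{t,i}]$ for the loss of each arm $i$, and an exploration rate $z_{t,j}$ for each arm $j$. Its regret is governed by the weighted width
$$c_t=\sum_i\tilde w_{t,i}b_{t,i}.$$
Numerical constants below are not optimized.

### 3.1 Choice of parameters

Define
$$B_t=\beta_t\Big(1+\min_{i\ne j_t}\lambda_{t,i}\Big),\qquad\gamma_t=\frac{800a}{B_t}. \tag{4}$$
To sample $c_t$, the policy draws a *probe* $k_t$, which it does not play:

- If the leader is not clear, $k_t$ is an FTPL draw.
- If the leader is clear, $k_t=j_t$ with probability $1/2$, and $k_t=i\ne j_t$ with probability $(1+\lambda_{t,i})^{-a}/(2\bar s_t)$.

Starting from $\beta_1=8000a$, we set
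$$\hat c_t=\bar s_tb_{t,k_t},\qquad\beta_{t+1}=\beta_t\big(1+b_{t,k_t}/B_t\big). \tag{5}$$
Thus $\gamma_t\le\gamma_1=1/10$. The update matches the FTPL penalty to $\hat c_t$, in the spirit of Tsuchiya and Ito (2024).

**Lemma 3.** In every round:

1. A clear leader has $w_{t,j_t}\ge1/2$. Any arm that is not a clear leader has $w_{t,i}\le9/10$.
2. We have $\tilde w_{t,i}/2\le\bar s_t\Pr_t(k_t=i)\le8\tilde w_{t,i}$ and $s_t/2\le\bar s_t\le8s_t$. In particular, $c_t/2\le\mathbb E_t\hat c_t\le8c_t$.
3. We have $\bar s_t\le e\beta_t/B_t$ and $s_t^{-1/a}\le4B_t/\beta_t$. If the leader is not clear, then $B_t\le e\beta_t$.

Call a positive sequence $(x_t)$ *$m$-slow* if $x_1$ is constant, $x_t$ is determined before round $t$, and
$$|\log(x_{t+1}/x_t)|\le m\gamma_t/100$$
always holds. Products and quotients add the indices $m$. Sums and minima preserve them.

**Lemma 4.** The sequences $w_{t,i}$, $1-w_{t,i}$, $s_t$ and $\gamma_t$ are $1$-slow. Moreover, $\gamma_t\ge1/(20T)$ for $t\le T$.

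### 3.2 Interval loss estimator

Let $O_{t,i}$ indicate that the loss of arm $i$ is observed and recorded in round $t$. Starting from $v_{1,i}=0$ and $b_{1,i}=1$, set
$$\begin{aligned}v_{t+1,i}&=(1-2\gamma_t)\big(O_{t,i}\ell_{t,i}+(1-O_{t,i})v_{t,i}\big),\\b_{t+1,i}&=2\gamma_t+(1-2\gamma_t)(1-O_{t,i})b_{t,i}.\end{aligned} \tag{6}$$
An observation collapses the interval to the observed loss, after which it relaxes toward $[0,1]$. By Lemma 4, $b_{t,i}\ge\gamma_t$.

FTPL receives the lower endpoint, except for a clear leader:
$$\hat\ell_{t,i}=v_{t,i}+b_{t,i}\mathbb 1[i\text{ is a clear leader}],\qquad\hat L_{t+1}=\hat L_t+\hat\ell_t. \tag{7}$$
These estimates lie in $[0,1]$. An adversarial loss need not lie in the current interval, but it does on average against any slow weights.

**Lemma 5.** For every arm $i$ and every $1$-slow sequence $x$,
$$\mathbb E\sum_{t=1}^Tx_tv_{t,i}\le\mathbb E\sum_{t=1}^Tx_t\ell_{t,i}\le\mathbb E\sum_{t=1}^Tx_t(v_{t,i}+b_{t,i}).$$

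### 3.3 Self-tuning exploration

Occasional *survey* rounds play the arms in cyclic order. Suppose that arm $j$ was surveyed $n_j$ times before round $t$ and revealed arm $i$ in $m_{ji}$ of them. Set
$$\hat q_{t,ji}=\frac{(m_{ji}-\Lambda)_+}{2n_j},$$
with $\hat q_{t,ji}=0$ if $n_j=0$. These estimates never enter (6), so constant-factor accuracy will suffice.

Let $\theta=10^{-4}$, $Z_t=\sum_jz_{t,j}$ and $\chi_t=\mathbb 1[Z_t\le1/8]$. Starting from $z_{1,j}=1/(8K)$, update
$$\begin{gathered}X_{t,j}=\theta\,\bar s_t\,\hat q_{t,jk_t}\,b_{t,k_t}^2,\qquad g_t=\theta\gamma_t\hat c_t+\sum_jz_{t,j}X_{t,j},\\z_{t+1,j}=(1-\gamma_t)\Big(z_{t,j}+\chi_t\big(z_{t,j}X_{t,j}+g_t/K\big)\Big).\end{gathered} \tag{8}$$
An arm's rate grows when it tends to reveal relevant arms with wide intervals. This resembles multiplicative updates for online set cover (Alon et al., 2009). The decay lets the cover follow the arms that currently matter.

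The total amount added in (8) is at most $2g_t\le1/8$, and at least half of it is spread uniformly. By induction,
$$Z_t\le1/4,\qquad z_{t,j}\ge Z_t/(2K). \tag{9}$$

> **Algorithm 1: FTPL for unknown feedback graphs**
>
> Set $\hat L_1=0$ and initialize $\beta_1,v_1,b_1,z_1$ as above. For $t=1,\dots,T$:
>
> 1. Compute (3) and (4), draw the probe $k_t$, and compute $\hat c_t$.
> 2. Do exactly one of the following.
>    - With probability $1/2$, play a fresh FTPL draw and record the observed losses.
>    - With probability $z_{t,j}$, for each $j$, play $j$ and record the observed losses.
>    - With probability $\hat c_t/2$, survey the next arm and update only its counts.
>    - Otherwise, play a fresh FTPL draw and ignore the feedback.
> 3. Apply the updates (5)–(8).

The first three options have total probability at most $1$, by (9). The probability of recording arm $i$ is
$$P_{t,i}=\mathbb E_tO_{t,i}=\big(Q^\top(w_t/2+z_t)\big)_i.$$
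A round uses at most two FTPL draws, reads one column of the count table, and updates at most one row. It therefore takes $O(K)$ arithmetic operations in the worst case.

### 3.4 Theoretical guarantee

The first two theorems hold simultaneously for all $(\alpha,\delta)$ for which $Q$ is $(\alpha,\delta)$-observable. Write $\nu=\min\{\delta,1/q_{\min}\}$.

**Theorem 6.** In the adversarial regime, Algorithm 1 satisfies
$$\mathrm{Reg}_T\lesssim\sqrt{\alpha T\log K}+(\delta\log^2K)^{1/3}T^{2/3}+K\nu\Lambda.$$

**Theorem 7.** Under self-bounding constraints $(\Delta,C,T)$, Algorithm 1 satisfies
$$\mathrm{Reg}_T\lesssim U+U'+\sqrt{UC}+(U'C^2)^{1/3}+K\nu\Lambda,$$
where
$$U=\frac{\alpha\log K\log T}{\Delta_{\min}},\qquad U'=\frac{\delta\log^2K\log T}{\Delta_{\min}^2}.$$

For fixed graphs $\nu\le1$, so Section 2.1 gives the fourth row of Table 1. On strongly observable graphs, the same policy has regret $\tilde O(\sqrt{\alpha(G)T})$ and $\tilde O(\alpha(G)/\Delta_{\min})$ in the two regimes.

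For a random example, take only self-loops, with $q_{11}=1/K$ and $q_{ii}=1$ otherwise. This matrix is $(2K,0)$-observable, so the regret is $O(\sqrt{KT\log K})$. Thresholding gives order $K\sqrt T$ at long horizons.

Our main result covers every law and every horizon.

**Theorem 8.** For every $Q$ and $T$, Algorithm 1 satisfies
$$\mathrm{Reg}_T\lesssim\Lambda^2\mathcal R_T+\Lambda^4K\mathcal R_T^3/T^2$$
in the adversarial regime. Whenever (1) holds with $C=0$, it also satisfies
$$\mathrm{Reg}_T\lesssim\big(\Lambda^6+\Lambda^4K\Delta_{\min}^2\big)\,\Gamma(\Delta_{\min}).$$
If $Q$ is known and the policy is run with $\hat q_{t,ji}=q_{ji}$, both bounds hold without the terms that carry the factor $K$.

## 4 Lower bounds

The first terms in Theorem 8 are necessary for each individual law.

**Theorem 9.** Fix a graph law, a gap $\Delta\in(0,1/8]$, and a policy that may know both. Some i.i.d. Bernoulli losses with $\Delta_{\min}=\Delta$ give
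$$\mathrm{Reg}_T\ge\frac1{200}\min\{\Delta T,\Gamma(\Delta)\}.$$
Consequently, the minimax regret for a known law satisfies $\mathcal R_T/1600\le R_T^*\lesssim\Lambda^2\mathcal R_T$.

Thus Algorithm 1 is optimal up to logarithms whenever $R_T^*\le T/\sqrt K$. In the stochastic regime, the same holds when $\Delta_{\min}\le\min\{1/8,K^{-1/2}\}$ and $T\ge\Gamma(\Delta_{\min})/\Delta_{\min}$. The next result shows that the second terms are the worst-case price of not knowing the law.

**Theorem 10.** Let $K\ge4$ and $\varepsilon,\Delta\in(0,1]$. There are $K$ graph laws, each satisfying
$$K\mathcal R_T^3/T^2=\min\{KT,K/\varepsilon\},\qquad K\Delta^2\Gamma(\Delta)=K/\varepsilon,$$
with the following property. Every policy has regret at least $\frac18\min\{T,K/\varepsilon\}$ under one of them, for some constant losses with $\Delta_{\min}=\Delta$.

## 5 Conclusion

One FTPL policy attains near-optimal regret in both regimes for every i.i.d. feedback graph, up to a discovery cost that is unavoidable in general. It does so without computing the probability that an arm is observed.

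The result has several limits. Stochastic optimality is in terms of the minimum gap, not the whole gap vector. The policy stores $K^2$ counts and uses the horizon through $\Lambda$. On known fixed graphs, FTRL has a slightly better dependence on $\log K$. The constants are large, and we have not evaluated the policy numerically.

## A Proofs of Lemmas for Section 3

### A.1 Proof of Lemma 3

Drop the index $t$. Write $j=j_t$, $y_i=(1+\lambda_i)^{-a}$ and $Y=\sum_{i\ne j}y_i$. An FTPL draw maximizes $r_i-\lambda_i$. Swapping $r_i$ and $r_j$ shows that $w_i\le w_j$, so $s=1-w_j$. Since $r_j\ge1$, we also have $w_i\le y_i$.

The event $A_i=\{r_i>2^{1/a}(1+\lambda_i)\}$ has probability $y_i/2$. On $A_i\setminus A_j$, arm $i$ beats arm $j$.

*Clear leader, so $Y<1/2$.* Arm $i\ne j$ wins if $A_i\setminus A_j$ occurs and $r_k\le1+\lambda_k$ for all $k\ne i,j$. The latter event has probability at least $1-Y$. Thus $y_i/8\le w_i\le y_i$ and $Y/8\le s\le Y$. It follows that
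$$\tilde w_i\in[y_i/16,y_i]\quad(i\ne j),\qquad\tilde w_j\in[Y/16,Y].$$
The corresponding values of $\bar s\Pr(k_t=\cdot)$ are $y_i/2$ and $Y/2$.

*Leader not clear, so $Y\ge1/2$.* Now $s\ge\frac12(1-e^{-Y/2})>1/10$. Hence $\tilde w_i\in[w_i/10,w_i]$ for every $i$, while $\bar s\Pr(k_t=i)=w_i/2$.

These two cases prove parts 1 and 2.

For part 3, use $(\beta/B)^a\le Y\le K(\beta/B)^a$. This gives $\bar s\le\bar s^{1/a}\le e\beta/B$. It also gives $s\ge\bar s/8\ge(\beta/B)^a/16$, and $16^{1/a}\le4$. Finally, if $Y\ge1/2$, then $B/\beta\le(2K)^{1/a}\le e$. ∎

### A.2 Proof of Lemma 4

The quantity $B_t$ is $\beta_t$ plus the gap between the two smallest entries of $\hat L_t$. Each of these changes by at most $1$ per round. Hence $\gamma_t$ is $1$-slow, and $B_t\le8000a+2T$ gives its lower bound.

It remains to show that $|\log(w_{t+1,i}/w_{t,i})|\le8a/B_t$. The claims for $1-w_{t,i}=\sum_{k\ne i}w_{t,k}$ and $s_t=\min_i(1-w_{t,i})$ then follow.

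Let $F$ and $f$ be the Pareto distribution function and density, and let $\bar F=1-F$. Write $B=B_t$ and $\beta=\beta_t$, so $a/B\le1/8000$. We have
$$w_i=\mathbb E\bar F(\Theta_i)=\int_1^\infty f(x+\lambda_i)\prod_{k\ne i}F(x+\lambda_k)\,dx,\qquad\Theta_i=\max_{k\ne i}(r_k+\lambda_i-\lambda_k).$$

*Step 1: update $\hat L$ with $\beta$ fixed.* Each $\Theta_i$ moves by at most $1/\beta$. The function $\log\bar F$ is $a$-Lipschitz everywhere, and $(a/x)$-Lipschitz on $[x,\infty)$ for $x>0$.

- For $i\ne j_t$, we have $\Theta_i\ge B/\beta$ before the update. So $\log w_i$ moves by at most $a/(B-1)$.
- If the leader is not clear, $\log w_{j_t}$ moves by at most $a/\beta\le3a/B$.
- If the leader is clear, the change in $w_{j_t}$ is at most the total change of the other arms. Their total mass is at most $w_{j_t}$, so $\log w_{j_t}$ moves by at most $2a/B$.

*Step 2: update $\beta$.* The current vector $\lambda$ becomes $\lambda'=\lambda/(1+\epsilon)$, where $0\le\epsilon\le1/B$. Since $\Theta_i'\ge\Theta_i/(1+\epsilon)$, we get $w_i'\le(1+\epsilon)^aw_i$.

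For the reverse direction, shift the integration variable:
$$w_i'\ge\int_1^\infty f(x+2\epsilon+\lambda_i')\prod_{k\ne i}F(x+2\epsilon+\lambda_k')\,dx.$$
The density factor is at least $(1+2\epsilon)^{-a-1}f(x+\lambda_i)$. A factor with $\lambda_k\le2$ is at least $F(x+\lambda_k)$.

If $\lambda_k>2$, then $y=x+\lambda_k$ satisfies $y^{-a}\le1/(4K)$. The factor is then at least
$$F\Big(\frac y{1+\epsilon}\Big)\ge\Big(1-\frac{(1+\epsilon)^a-1}{4K-1}\Big)F(y)\ge\Big(1-\frac{a\epsilon}K\Big)F(y).$$
Thus $w_i'\ge(1+2\epsilon)^{-a-1}(1-a\epsilon)w_i\ge e^{-5a/B}w_i$. Adding the two steps gives $8a/B$. ∎

### A.3 Proof of Lemma 5

Drop the index $i$. If column $i$ of $Q$ is zero, then $v_t=0$ and $b_t=1$ throughout, and the claim is trivial.

Otherwise $P_t>0$. Lemma 4 and (8) give $P_{t+1}\ge(1-\gamma_t)P_t$. Hence, on every sample path,
$$(1-2\gamma_t)\frac{x_{t+1}}{P_{t+1}}\le\frac{x_t}{P_t}.$$
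By (6),
$$\mathbb E_t\frac{x_{t+1}v_{t+1}}{P_{t+1}}\le\frac{x_t}{P_t}\,\mathbb E_t\big[v_t+O_t(\ell_t-v_t)\big]=\frac{x_tv_t}{P_t}+x_t(\ell_t-v_t).$$
Summing, and using $v_1=0\le v_{T+1}$, proves the first inequality.

The sequence $1-v_t-b_t$ starts at zero and obeys the recursion for $v_t$ with losses $1-\ell_t$. Applying the same argument to it proves the second inequality. ∎

## B Proof sketch

We first reduce to accurate survey estimates. The surveys of each arm are i.i.d. A binomial count $m$ with mean $nq$ satisfies $\mathbb Ee^m\le e^{2nq}$ and $\mathbb Ee^{-m}\le e^{-nq/2}$. Markov's inequality and a union bound over $j$, $i$ and $n\le T$ show that, with probability at least $1-1/T$,
$$\big(q_{ji}/4-\Lambda/n_j\big)_+\le\hat q_{t,ji}\le q_{ji}\qquad\text{for all }t,j,i. \tag{10}$$

We analyze the process in which each estimate is clipped to this interval. It coincides with Algorithm 1 with probability at least $1-1/T$. The regret therefore changes by at most $2$, and $C$ in (1) by at most $3$. Neither change affects our bounds, so **we assume (10) from now on**.

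The analysis rests on three lemmas, proved in Appendix C. The first reduces regret to widths.

**Lemma 11.** $\mathrm{Reg}_T\lesssim a+\mathbb E\sum_tc_t$.

The second shows that the exploration rule keeps widths small. We will use it on rounds where $\gamma_t$ is small.

**Lemma 12.** If $Q$ is $(\alpha,\delta)$-observable and $\omega$ is $2$-slow with values in $(0,1]$, then
$$\mathbb E\sum_t\omega_tc_t\lesssim1+K\nu\Lambda+\mathbb E\sum_t\omega_t\Big(\alpha\gamma_t+\sqrt{a\delta\gamma_ts_t}\Big).$$
If $\hat q_{t,ji}=q_{ji}$ throughout, the term $K\nu\Lambda$ can be omitted.

The third charges the other rounds to the growth of $\beta_t$.

**Lemma 13.** For every $\mu>0$,
$$\mathbb E\sum_tc_t\mathbb 1[\gamma_t>\mu]\lesssim\frac a\mu,\qquad\mathbb E\sum_tc_t\mathbb 1[\gamma_t>\mu s_t]\lesssim\frac{a\log T}\mu.$$

## C Proofs of Lemmas for Appendix B

### C.1 Auxiliary bounds

If $x$ is $10$-slow, then $x_t-x_{t-1}\le x_t\gamma_{t-1}/10\le x_t\gamma_t/8$. For any sequence $Y_t\ge0$, summation by parts therefore gives
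$$\sum_{t=1}^Tx_t(Y_t-Y_{t+1})\le x_1Y_1+\frac18\sum_{t=1}^Tx_t\gamma_tY_t. \tag{11}$$
Define
$$M_t=\frac1{\gamma_t}\sum_i\tilde w_{t,i}(P_{t,i}+\gamma_t)b_{t,i}^2.$$

**Lemma 14.** Let $\omega$ be $2$-slow with values in $(0,1]$, and put $\mathcal C=\mathbb E\sum_t\omega_tc_t$. Then
$$\mathbb E\sum_t\omega_tM_t\le10(\mathcal C+1),\qquad\mathbb E\sum_t\frac{\omega_tg_t}{\gamma_t}\le88\theta(\mathcal C+1),\qquad\mathbb E\sum_t\omega_tZ_t\le\frac{\mathcal C}{32}+3.$$

*Proof.* We have $b_{t+1,i}\le(1-O_{t,i})b_{t,i}+2\gamma_t$ and $b_{t,i}\ge\gamma_t$. Hence
$$\mathbb E_t[b_{t,i}^2-b_{t+1,i}^2]\ge P_{t,i}b_{t,i}^2-8\gamma_tb_{t,i}.$$
Apply (11) with $x_t=\omega_t\tilde w_{t,i}/\gamma_t$ and $Y_t=b_{t,i}^2$, and sum over $i$. Since $b_{t,i}^2\le b_{t,i}$ and $\gamma_1=1/10$, this gives
$$\mathbb E\sum_t\omega_tM_t\le10+(8+\tfrac18+1)\mathcal C.$$

By (10), $(\hat Q_t^\top z_t)_i\le P_{t,i}$. Lemma 3 then gives $\mathbb E_tg_t\le8\theta\gamma_t(c_t+M_t)$, which proves the second bound.

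Finally, $Z_t-Z_{t+1}\ge\gamma_tZ_t-2g_t$. Applying (11) with $x_t=\omega_t/\gamma_t$ and $Y_t=Z_t$ yields
$$\sum_t\omega_tZ_t\le2+3\sum_t\frac{\omega_tg_t}{\gamma_t}.$$
The third bound follows because $264\theta\le1/32$. ∎

### C.2 Proof of Lemma 11: regret decomposition

Fix a comparator $u$. The policy explores or surveys with conditional probability at most $Z_t+4c_t$. By Lemma 14 with $\omega\equiv1$, these rounds cost $O(1+\mathbb E\sum_tc_t)$. It remains to bound $\mathbb E\sum_t\langle w_t-e_u,\ell_t\rangle$.

Apply Lemma 5 with weights $w_{t,i}$ for each $i\ne u$, and with weights $1-w_{t,u}$ for $u$:
$$\begin{aligned}\mathbb E\sum_t\langle w_t-e_u,\ell_t\rangle&\le\mathbb E\sum_t\Big(\sum_{i\ne u}w_{t,i}(v_{t,i}+b_{t,i})-(1-w_{t,u})v_{t,u}\Big)\\&\le\mathbb E\sum_t\Big(\langle w_t-e_u,\hat\ell_t\rangle+10c_t\Big).\end{aligned}$$
The second step uses (7) and Lemma 3. An arm that is not a clear leader has $w_{t,i}\le10\tilde w_{t,i}$, and a clear leader has $1-w_{t,i}\le2\tilde w_{t,i}$.

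By Lemma 4 and $b_{t,i}\ge\gamma_t$,
$$\langle w_t-w_{t+1},\hat\ell_t\rangle\le2\sum_{i\ne j_t}|w_{t,i}-w_{t+1,i}|\le\gamma_ts_t\le c_t.$$

Now define
$$\Phi_t=\mathbb E_r\min_i\{\hat L_{t,i}-\beta_t(r_i-\mathbb Er_1)\}.$$
Let $I_t$ be the minimizer, and put $h_t=\mathbb E_r[r_{I_t}]-\mathbb Er_1$. Evaluating the minimum in $\Phi_t$ at $I_{t+1}$ gives
$$\Phi_t\le\Phi_{t+1}-\langle w_{t+1},\hat\ell_t\rangle+(\beta_{t+1}-\beta_t)h_{t+1}.$$
Since $\Phi_1=-\beta_1h_1$ and $\Phi_{T+1}\le\hat L_{T+1,u}$,
$$\sum_t\langle w_{t+1}-e_u,\hat\ell_t\rangle\le\beta_1h_1+\sum_t(\beta_{t+1}-\beta_t)h_{t+1}.$$

For an event $A$ of probability $p$, we have $\mathbb E[r_i\mathbb 1_A]\le\int_0^py^{-1/a}dy\le2p^{1-1/a}$. By Hölder's inequality,
$$h_t=\mathbb E_r[r_{I_t}-r_{j_t}]\le2\sum_{i\ne j_t}w_{t,i}^{1-1/a}\le2e\,s_t^{1-1/a}.$$
Thus $\beta_1h_1\lesssim a$. Lemmas 3 and 4 also give $h_{t+1}\lesssim s_tB_t/\beta_t$. By (5), we conclude that $(\beta_{t+1}-\beta_t)h_{t+1}\lesssim\hat c_t$. Since $\mathbb E_t\hat c_t\le8c_t$, the lemma follows. ∎

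### C.3 Proof of Lemma 12

If $\delta<1$, the set $W$ in (2) must be empty. In that case we set $\delta=0$, skip Steps 2 and 3, and omit all sums over $W_t$ below. Otherwise $\delta\ge1$ and $\nu\ge1$. Put
$$\mathcal C=\mathbb E\sum_t\omega_tc_t,\qquad\zeta_t=\sqrt{\delta\gamma_ts_t/a},\qquad\mathcal D=a\,\mathbb E\sum_t\omega_t\zeta_t.$$
The $1$-slow sequence $\zeta_t$ is the exploration rate that we compare against.

**Step 1: a comparison cover that changes rarely.** Define a clock by $\tau_1=0$. Set $\tau_{t+1}=\tau_t+\gamma_t$ if this is less than $1$, and $\tau_{t+1}=0$ otherwise.

Whenever $\tau_t=0$, let $W_t$ be the first set, in a fixed order, that satisfies (2) for $w_t$. Let $y_t$ be a probability vector, depending only on $W_t$, with $(Q^\top y_t)_i\ge1/\delta$ for $i\in W_t$. Keep both until the clock next resets.

Between resets, $1$-slow sequences change by a factor of at most $e^{1/100}$. Also, $P_{t,i}+\gamma_t\ge((Q^\top w_t)_i+1/T)/20$. So in every round,
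$$\sum_{i\notin W_t}\frac{\tilde w_{t,i}}{P_{t,i}+\gamma_t}\le40\alpha. \tag{12}$$

Let $n_0=\lceil8\nu\Lambda\rceil$, and call a round *early* if fewer than $Kn_0$ surveys precede it. In every other round,
$$(\hat Q_t^\top y_t)_i\ge\frac1{8\delta}\qquad(i\in W_t). \tag{13}$$
Indeed, if $\nu=\delta$, then (10) gives the lower bound $1/(4\delta)-\Lambda/n_0$. If $\nu=1/q_{\min}$, then (10) gives $\hat Q_t\ge Q/8$ entrywise. When $\hat Q_t=Q$, we can take $n_0=0$.

**Step 2: rounds with enough total exploration.** Define
$$H_t=\sum_jy_{t,j}\log\frac{Z_t+\zeta_t}{z_{t,j}+\zeta_t/K}.$$
By (9), $0\le H_t\le a$. We follow $Y_t=H_t+2a\tau_t\in[0,3a]$ through one update.

- The addition in (8) raises the logarithm of the numerator by at most $2g_t/\zeta_t$, and lowers no denominator.
- If $\chi_t=1$ and $Z_t\ge\zeta_t$, then $z_{t,j}+\zeta_t/K\le3z_{t,j}$ by (9). The addition then raises the logarithm of the $j$th denominator by at least $\log(1+X_{t,j}/3)\ge X_{t,j}/4$.
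- The decay and the replacement of $\zeta_t$ by $\zeta_{t+1}$ raise $H_t$ by at most $2\gamma_t$.
- Without a reset, the clock term rises by $2a\gamma_t$. At a reset it falls by at least $a$, which pays for the change of $y_t$.

Therefore
$$Y_t-Y_{t+1}\ge\tfrac14\chi_t\mathbb 1[Z_t\ge\zeta_t]\langle y_t,X_t\rangle-\frac{2g_t}{\zeta_t}-3a\gamma_t.$$
Apply (11) with $x_t=\omega_t\zeta_t/\gamma_t$. The boundary term is at most $30a\omega_1\zeta_1\le30\mathcal D$. With Lemma 14, we obtain
$$\mathbb E\sum_t\frac{\omega_t\zeta_t}{\gamma_t}\chi_t\mathbb 1[Z_t\ge\zeta_t]\langle y_t,X_t\rangle\lesssim\mathcal C+\mathcal D+1. \tag{14}$$

**Step 3: rounds with too little total exploration.** Now take $Y_t=(2-Z_t/\zeta_t)_+$. The addition in (8) never increases it. If $\chi_t=1$ and $Z_t<\zeta_t$, the addition decreases it by at least $\min\{1,\theta\gamma_t\hat c_t/\zeta_t\}$.

The decay and the change of $\zeta_t$ multiply $Z_t/\zeta_t$ by at least $1-2\gamma_t$. They therefore increase $Y_t$ by at most $4\gamma_t$. Applying (11) with the same weights gives
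$$\sum_t\omega_t\chi_t\mathbb 1[Z_t<\zeta_t]\min\{\zeta_t/\gamma_t,\theta\hat c_t\}\lesssim\sum_t\omega_t\zeta_t.$$
Since $\zeta_t/\gamma_t\ge s_t/a\ge\hat c_t/(8a)$ and $\mathbb E_t\hat c_t\ge c_t/2$,
$$\mathbb E\sum_t\omega_tc_t\chi_t\mathbb 1[Z_t<\zeta_t]\lesssim\mathcal D. \tag{15}$$

**Step 4: combining the bounds.** We bound the contribution to $\mathcal C$ of four kinds of rounds. The kind of a round is determined before it starts.

*Early rounds.* A survey has conditional probability at least $c_t/4$, and early rounds contain at most $Kn_0$ surveys. They contribute at most $4Kn_0\lesssim K\nu\Lambda$.

*Rounds with $\chi_t=0$.* Here $c_t\le1\le8Z_t$. By Lemma 14, they contribute at most $\mathcal C/4+24$.

*Rounds with $\chi_t=1$ and $Z_t<\zeta_t$.* By (15), they contribute $O(\mathcal D)$.

*All remaining rounds.* For $\epsilon,p>0$ we have $b\le\epsilon pb^2+1/(\epsilon p)$. Use this with $p=(P_{t,i}+\gamma_t)/\gamma_t$ for $i\notin W_t$, and with $p=\zeta_t/(\delta\gamma_t)$ for $i\in W_t$. By (12) and the identity $\delta\gamma_ts_t/\zeta_t=a\zeta_t$,
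$$c_t\le\epsilon\Big(M_t+\frac{\zeta_t}{\delta\gamma_t}\sum_{i\in W_t}\tilde w_{t,i}b_{t,i}^2\Big)+\frac{40\alpha\gamma_t+2a\zeta_t}\epsilon.$$
By (13) and Lemma 3,
$$\mathbb E_t\langle y_t,X_t\rangle\ge\frac\theta{16\delta}\sum_{i\in W_t}\tilde w_{t,i}b_{t,i}^2.$$
So Lemma 14 and (14) bound the contribution of these rounds by
$$O(\epsilon)\,(\mathcal C+\mathcal D+1)+O(1/\epsilon)\Big(\alpha\,\mathbb E\sum_t\omega_t\gamma_t+\mathcal D\Big).$$

Choose an absolute constant $\epsilon$ for which the coefficient of $\mathcal C$ here is at most $1/4$. Add the four contributions and subtract $\mathcal C/2$, which is finite. Since $a\zeta_t=\sqrt{a\delta\gamma_ts_t}$, this proves the lemma. ∎

### C.4 Proof of Lemma 13

By Lemma 3, it suffices to bound the two sums with $\hat c_t$ in place of $c_t$.

Lemma 3 and (5) give $\hat c_t\le e(\beta_{t+1}-\beta_t)$. If $\gamma_t>\mu$, then $\beta_{t+1}\le2B_t<1600a/\mu$. Since $\beta_t$ increases, the first sum is $O(a/\mu)$.

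If $\gamma_t>\mu s_t$, then
$$\hat c_t\le\frac{8\gamma_tb_{t,k_t}}\mu\lesssim\frac a\mu\log\frac{\beta_{t+1}}{\beta_t}.$$
Since $\beta_{T+1}\le\beta_1+T$, the second sum is $O(a\log T/\mu)$. ∎

## D Proof of Theorem 6: Adversarial regime

Fix $\mu>0$. Let $\sigma_t$ be either the constant $1$ or the sequence $s_t$, and take
$$\omega_t=\min\{1,\mu\sigma_t/\gamma_t\}.$$
This sequence is $2$-slow, and it equals $1$ when $\gamma_t\le\mu\sigma_t$. It also satisfies $\omega_t\gamma_t\le\mu\sigma_t$ and $\omega_t\sqrt{\gamma_ts_t}\le\sqrt\mu\,\sigma_t$.

Put $\Sigma=\mathbb E\sum_t\sigma_t$. Let $A=a$ when $\sigma_t=1$, and $A=a\log T$ when $\sigma_t=s_t$. Lemmas 11–13 give
$$\mathrm{Reg}_T\lesssim a+K\nu\Lambda+\frac A\mu+\big(\alpha\mu+\sqrt{a\delta\mu}\big)\Sigma.$$
Choosing $\mu=\min\{\sqrt{A/(\alpha\Sigma)},\ (A/\Sigma)^{2/3}(a\delta)^{-1/3}\}$ yields
$$\mathrm{Reg}_T\lesssim a+K\nu\Lambda+\sqrt{A\alpha\Sigma}+(Aa\delta)^{1/3}\Sigma^{2/3}. \tag{16}$$

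Now take $\sigma_t=1$, so that $\Sigma=T$. If $a\le T$, the term $a$ is at most $\sqrt{aT}$ and the theorem follows. Otherwise, $\mathrm{Reg}_T\le T\le\sqrt{aT}$. ∎

## E Proof of Theorem 7: Adversarial regime with self-bounding constraints

Assume $\mathrm{Reg}_T\ge0$, and take $\sigma_t=s_t$ in (16). The policy plays a fresh FTPL draw with probability at least $1/2$, and $s_t\le1-w_{t,i^*}$. By (1),
$$\Sigma\le2(\mathrm{Reg}_T+C)/\Delta_{\min}.$$
Therefore
$$\mathrm{Reg}_T\lesssim a+K\nu\Lambda+\sqrt{U(\mathrm{Reg}_T+C)}+U'^{1/3}(\mathrm{Reg}_T+C)^{2/3}.$$
Separate the terms in $C$ by subadditivity, and absorb the powers of $\mathrm{Reg}_T$ by Young's inequality. Since $a\lesssim U$, the theorem follows. ∎

## F Proof of Theorem 8: Every graph law

The following lemma connects Definitions 1 and 2.

**Lemma 15.** Let $\alpha\ge1$ and $\delta>0$. Suppose that every pair satisfies $\alpha(S,o)\le\alpha$ or $\delta(S)\le\delta$. Then $Q$ is $(O(\alpha\Lambda^2),O(\delta\Lambda^3))$-observable.

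*Proof.* Fix $w$, and put $\pi_i=(Q^\top w)_i+1/T$. Arms with $w_i\le1/(KT)$ contribute at most $1$ to (2). Partition the other arms into $O(\Lambda^2)$ classes, so that $w_i$ and $\pi_i$ each vary by a factor of at most $2$ within a class. Call a subset $R$ of a class *heavy* if
$$\sum_{i\in R}\frac{w_i(1-w_i)}{\pi_i}>32\alpha.$$

*Claim.* Every heavy $R$ contains a set $S$ with $|S|\ge|R|/4$ and $\delta(S)\le\delta$.

By hypothesis, it suffices to find $S$ of that size and $o$ with $\alpha(S,o)>\alpha$.

Suppose first that $R=\{i\}$. Then $\sum_jw_jq_{ji}<w_i(1-w_i)/\alpha$. Hence $q_{ii}<1/\alpha$, and $q_{oi}<1/\alpha$ for some $o\ne i$. Take $S=R$.

Suppose next that $n=|R|\ge2$. Let $w_-=\min_{i\in R}w_i$ and $\pi_+=\max_{i\in R}\pi_i$. Heaviness gives $4nw_-/\pi_+>32\alpha$. Since $\sum_{j\in R}q_{ji}\le\pi_+/w_-$ for each $i\in R$,
$$\frac1n\sum_{j\in R}q(j,R)\le\frac{\pi_+}{nw_-}<\frac1{8\alpha}.$$
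Thus $R'=\{j\in R:q(j,R)<1/(4\alpha)\}$ has more than $n/2$ elements, and so at least two. Pick $o\in R'$ and set $S=R'\setminus\{o\}$. Then $|S|\ge n/4$, and $q(j,S)\le4q(j,R)<1/\alpha$ for all $j\in S\cup\{o\}$. This proves the claim.

If $\delta<1$, the claim shows that no set is heavy, so $W=\emptyset$ works. Otherwise, cover each class greedily. Start from $x=0$, and let $R$ be the set of arms in the class with $(Q^\top x)_i<1$. While $R$ is heavy, the claim provides an arm $j$ with
$$\sum_{i\in R}q_{ji}\ge\frac{|R|}{4\delta}.$$
Increase $x_j$ by $1$ and update $R$.

The potential $\Psi=\sum_{i\in R}(2-(Q^\top x)_i)$ lies between $|R|$ and $2|R|$. In one step, the term of each $i\in R$ drops by at least $q_{ji}$, whether or not $i$ leaves $R$. So $\Psi$ drops by at least $\Psi/(8\delta)$. The process therefore stops within $1+8\delta\log(2K)$ steps.

Let $W$ be the set of arms covered in their own class. Summing the vectors $x$ over the classes gives $\delta_*(W)\lesssim\delta\Lambda^3$. The uncovered part of each class contributes at most $32\alpha$ to (2). ∎

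*Proof of Theorem 8.* The adversarial bound is trivial if $\mathcal R_T=T$. Otherwise, Lemma 15 applies with
$$\alpha=\mathcal R_T^2/T\ge1,\qquad\delta=\mathcal R_T^3/T^2.$$
Theorem 6 then gives
$$\mathrm{Reg}_T\lesssim(\Lambda^{3/2}+\Lambda^{5/3})\mathcal R_T+\Lambda^4K\mathcal R_T^3/T^2.$$

For the gap-dependent bound, we may assume that $\Gamma=\Gamma(\Delta_{\min})$ is finite. Lemma 15 applies with $\alpha=\Delta_{\min}\Gamma\ge1$ and $\delta=\Delta_{\min}^2\Gamma$. Theorem 7 with $C=0$ gives the claim.

For known $Q$, the term $K\nu\Lambda$ is absent from Lemma 12, and hence from both bounds. ∎

## G Proofs of the lower bounds

### G.1 Proof of Theorem 9

We adapt the hidden-good-arm construction of Alon et al. (2015) and Kocák and Carpentier (2023). Let $(S,o)$ attain $\Gamma(\Delta)$, and put
$$m=\min\{\Delta T,\Gamma(\Delta)\},\qquad n=\Big\lceil\frac m{50\Delta}\Big\rceil\le T.$$

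All losses are independent Bernoulli variables. Under $\mathbb P_0$, arm $o$ has mean $1/2-\Delta$, arms in $S$ have mean $1/2$, and the other arms have mean $1$. For $i\in S$, the instance $\mathbb P_i$ changes the mean of arm $i$ to $1/2-2\Delta$. Every instance has minimum gap $\Delta$.

Suppose that the regret is below $m/200\le\Delta n/4$ in all these instances. Let $\phi$ be the fraction of the first $n$ rounds in which $o$ is played. Then $\mathbb E_0\phi\ge3/4$ and $\mathbb E_i\phi\le1/4$, where the subscripts now denote instances.

The variable $\phi$ depends only on the policy's randomness and the feedback of the first $n-1$ rounds. By Pinsker's inequality, the laws of these data satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge1/2$ for each $i\in S$.

On the other hand, each observation of arm $i$ contributes
$$\mathrm{kl}(1/2,\,1/2-2\Delta)=-\tfrac12\log(1-16\Delta^2)\le16\Delta^2.$$
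Let $N_j$ count the plays of $j$ in the first $n-1$ rounds. Arms outside $S\cup\{o\}$ have gap at least $1/2$, so under $\mathbb P_0$ they are played at most $m/100$ times in expectation. The chain rule gives
$$\begin{aligned}\frac1{|S|}\sum_{i\in S}\mathrm{KL}(\mathbb P_0\|\mathbb P_i)&\le16\Delta^2\sum_j\mathbb E_0[N_j]\,q(j,S)\\&\le16\Delta^2\Big(\frac m{50\Delta\,\alpha(S,o)}+\frac m{100\,\delta(S)}\Big)\le0.48.\end{aligned}$$
This contradiction proves the first claim.

For the second claim, take $\Delta=\mathcal R_T/(8T)$. A pair attaining $\mathcal R_T$ has $\alpha(S,o)\ge\mathcal R_T^2/T$ and $\delta(S)\ge\mathcal R_T^3/T^2$. Hence $\Gamma(\Delta)\ge8\mathcal R_T$ and $m=\mathcal R_T/8$. The upper bound on $R_T^*$ is Theorem 8 for known $Q$. ∎

### G.2 Proof of Theorem 10

Under law $j$, the graph consists of all edges leaving $j$ with probability $\varepsilon$, and is empty otherwise. Every set has $\delta(S)=1/\varepsilon$, and a pair that avoids $j$ has $\alpha(S,o)=\infty$. Hence
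$$\mathcal R_T=\min\{T,\varepsilon^{-1/3}T^{2/3}\},\qquad\Gamma(\Delta)=\frac1{\varepsilon\Delta^2}.$$

Draw $j$ uniformly. Independently, give constant losses $0$ and $\Delta$ to two distinct uniformly random arms, and loss $1$ to the rest. Let $n=\min\{T,\lceil K/(2\varepsilon)\rceil\}$.

Consider the first $n$ arms that the policy would play if it received no feedback. They are independent of $j$, the graphs and the losses. The probability that one of the first $n-1$ would produce feedback is at most $(n-1)\varepsilon/K\le1/2$.

On the complementary event, these are the arms actually played. That event and these arms are jointly independent of the losses, so each arm has conditional expected loss at least $1-2/K\ge1/2$. The average regret is therefore at least
$$n/4\ge\tfrac18\min\{T,K/\varepsilon\},$$
and some choice of $j$ and the losses attains it. ∎
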